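\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\oB}{\overline B}
\newcommand{\ocB}{\overline{\mathcal B}}
\newcommand{\bth}{\boldsymbol{\hat\theta}}
\newcommand{\ism}{\bth^{\mathrm{ISM}}}
\newcommand{\PAS}{\texttt{PAS}}
\newcommand{\ISM}{\texttt{ISM}}

\title{Prediction-Powered Identified-Set Minimax Estimation}
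\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-Powered Adaptive Shrinkage (\PAS) estimates many means from a few labels and many machine learning predictions per problem. Given known second moments and finite fourth moments, its mean squared error is asymptotically at most that of the best member of a one-parameter linear family. We replace this benchmark by the largest Bayes risk among the priors that the data cannot tell apart from the true one. A single estimator, \ISM, attains the new benchmark for arbitrary problem-specific distributions and sample sizes, under $2+\varepsilon$ moments, with second moments known or unknown. The benchmark is at most the oracle risks of \PAS{} and of Aurora, and it can be smaller than both by an arbitrary factor. When finitely many sample sizes occur in fixed proportions, no further improvement is possible: every estimator with the same guarantee is asymptotically equivalent to \ISM. The benchmark equals the exact Bayes risk whenever the unknown likelihood has mixtures identifiable from $r$ observations and each problem has $2r+1$ labels ($2r+2$ with unknown second moments), and both counts are sharp. Without structure the Bayes risk is out of reach: the minimax regret equals the entire risk of the sample mean, however many problems are observed.
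\end{abstract}

\section{Introduction}

Reliable labels are expensive in most empirical work, while machine learning (ML) predictions are cheap. Prediction-Powered Inference (PPI) combines the two to estimate a population mean \citep{ppi,ppipp}. Often there are many means to estimate, one for each product, region or subpopulation, and each comes with only a few labels. Empirical Bayes (EB) methods can then learn from the whole collection how to treat each member.

\citet{pas} proposed \PAS{} for this setting. Their model lets the distribution of labels and predictions vary freely across $m$ problems. Their main result (Theorem~5.2 there) states that, as $m\to\infty$, the mean squared error (MSE) of \PAS{} is at most that of the best rule in a one-parameter family of linear shrinkage rules. Other work gives faster remainders for benchmarks of this kind \citep{bellec,ghosh}. However, the benchmark can itself exceed the Bayes risk by an amount that does not vanish with $m$. The strongest distribution-free alternative known to us, Aurora \citep{aurora}, learns nonlinear rules but holds out a label from each problem, and this cost does not vanish either.

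We determine how far the benchmark can be lowered without restricting the model. Our contributions are as follows.
\begin{enumerate}
\item We construct the Identified-Set Minimax (\ISM) estimator and prove that it attains the \emph{identified Bayes risk} (Theorem~\ref{thm:main}). This yields the guarantee of \PAS{} under weaker assumptions, and that of Aurora at the same time (Corollary~\ref{cor:pas}). The gain over both can be an arbitrarily large factor (Example~\ref{ex:gain}).
\item We show that the new benchmark is optimal, and that \ISM{} is asymptotically the only estimator attaining it (Theorem~\ref{thm:optimal}).
\item We compare the benchmark with the exact Bayes risk. They coincide for all identifiable likelihoods from a sharp number of labels onward (Theorem~\ref{thm:bayes}). They are exponentially close for data with finitely many values (Proposition~\ref{prop:finite}). In general they can differ by the entire risk of the sample mean (Theorem~\ref{thm:impossible}).
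\end{enumerate}
These results describe what is statistically attainable. \ISM{} involves an optimization over priors, and we make no claim of computational efficiency.

\section{Preliminaries and Notation}

\subsection{Many Mean Estimation Problems}

Write $Z=f(X)$ for the prediction of a fixed ML model, $Y$ for the label, and $W=(Z,Y)$. Let $\mathcal P_2$ be the Polish space of laws on $\R^2$ with finite second moment, under the $2$-Wasserstein metric. For $F\in\mathcal P_2$, let $\theta(F)$ be the mean of $Y$. Let $\Sigma(F)$ collect $\sigma^2=\mathrm{Var}_F[Y]$, $\tau^2=\mathrm{Var}_F[Z]$ and $\gamma=\mathrm{Cov}_F[Z,Y]$. A \emph{prior} is a Borel probability measure $\Pi$ on $\mathcal P_2$ with $\E_\Pi|W|^2<\infty$, where $\E_\Pi$ integrates over $F\sim\Pi$ and over the data drawn from $F$. The set of all priors is $\mathscr P$.

\begin{assumption}[Prior and sampling]\label{ass:model}
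The laws $F_1,\dots,F_m$ are iid from an unknown prior $\Pi$. Given these laws, problem $j$ has $n_j\ge1$ labeled pairs from $F_j$ and $N_j\ge1$ unlabeled predictions from the $Z$-marginal of $F_j$, all independent. The \emph{sizes} $t_j=(n_j,N_j)$ are deterministic and may depend on $m$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:moments}
$\E_\Pi|W|^q<\infty$ for some $q>2$, which need not be known.
\end{assumption}

We treat two cases together. With \emph{known moments}, the analyst observes $S=\Sigma(F)$ for each problem. With \emph{unknown moments}, we set $S=0$. A \emph{record} of size $t=(n,N)$ is
\[
D^t=(W_1,\dots,W_n,\tilde Z_1,\dots,\tilde Z_N,S)\in\R^{2n+N+3},
\]
and $Q^t_\Pi$ denotes its law. Sizes are ordered coordinatewise, and a record is truncated to a smaller size by deleting its last observations. An estimator is a measurable function of the $m$ records. With $\theta_j=\theta(F_j)$, its MSE is
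\[
\cB_m^\Pi(\bth)=\frac1m\sum_{j=1}^m\E_\Pi(\hat\theta_j-\theta_j)^2 .
\]
An oracle who knows $\Pi$ uses posterior means and incurs the \emph{Bayes risk}
\[
\cB_m^*(\Pi)=\frac1m\sum_{j=1}^mB_{t_j}(\Pi),\qquad B_t(\Pi)=\E_\Pi\big(\theta-\E_\Pi[\theta\mid D^t]\big)^2 .
\]
The quantity $B_t$ is nonincreasing in $t$. Comparison with the sample mean gives $B_t(\Pi)\le\E_\Pi[Y^2]/n$.

\subsection{The Guarantee for \PAS}

Let $\bar Y_j$ and $\bar Z_j$ be the averages over the labeled pairs of problem $j$, and let $\check Z_j$ be the average of its unlabeled predictions. \PAS{} searches the family
\begin{equation}\label{eq:pasfamily}
\hat\theta^{\mathrm{PAS}}_{j,\omega}=\omega_j\big\{\bar Y_j+\lambda_j(\check Z_j-\bar Z_j)\big\}+(1-\omega_j)\check Z_j,
\quad \lambda_j=\frac{N_j\gamma_j}{(n_j+N_j)\tau_j^2},\quad \omega_j=\frac{\omega}{\omega+\tilde\sigma_j^2},
\end{equation}
where $\tilde\sigma_j^2$ is the variance, given $F_j$, of the term in braces. It chooses $\hat\omega$ by minimizing an unbiased risk estimate. With known moments and $q=4$, \citet[Theorem~5.2]{pas} give
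\begin{equation}\label{eq:source}
\cB_m^\Pi\big(\bth^{\mathrm{PAS}}_{\hat\omega}\big)\le\inf_{\omega\ge0}\cB_m^\Pi\big(\bth^{\mathrm{PAS}}_\omega\big)+o(1).
\end{equation}

\section{Guiding Ideas \& Prior Work}

\paragraph{Unbiased risk estimation.}
Tuning linear shrinkage by an unbiased risk estimate is the approach of \citet{xie}, on which \eqref{eq:source} builds. \citet{bellec} obtain an $O(1/m)$ remainder for ordered linear smoothers under Gaussian noise, and \citet{ghosh} obtain fast rates for much richer families of linear shrinkage rules. For us, the relevant feature of a rule with an unbiased risk estimate is that its risk is determined by the law of the data. Our results concern the leading term of the risk, and we do not improve on these remainders. Cross-task methods for prediction-powered confidence intervals are developed by \citet{emmenegger}.

\paragraph{A known likelihood.}
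When the noise is known to be Gaussian, nonparametric EB attains the Bayes risk \citep{robbins,jiang,ghosh}. \citet{chen} study such methods for averages that are only approximately normal. Assumption~\ref{ass:model} specifies no likelihood and allows the sizes to stay bounded.

\paragraph{Holding out a label.}
Regressing one label on the remaining data recovers the posterior mean given $n-1$ labels \citep{johns}. Aurora averages over the held-out label, and \citet[Theorem~4]{aurora} show that it attains the risk of the corresponding oracle without distributional assumptions. In our setting that oracle is
\begin{equation}\label{eq:aurora}
\frac1n\sum_{i=1}^n\E_\Pi[\theta\mid D^t_{-i}],
\end{equation}
where $D^t_{-i}$ omits $W_i$ and keeps everything else. We write $B_t^{\mathrm{Aur}}(\Pi)$ for its MSE.

\paragraph{Minimaxity over indistinguishable priors.}
For coin tossing, $n$ tosses reveal only $n$ moments of the prior. \citet{skibinsky} studied the minimax rule among the priors with those moments and bounded its excess over the Bayes risk by $2^{-n}$. Our benchmark extends his criterion to unrestricted distributions. \citet{liyang} extend the $2^{-n}$ bound to binary labels with monotone calibration curves and a common law of predictions, and they give exponentially small lower bounds. These upper bounds take the law of the data as known. Learning that law is a separate difficulty, since an empirical distribution is typically compatible with no prior at all. We address it with a penalty in the spirit of minimum distance estimation \citep{deely}.

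\paragraph{Identification from grouped samples.}
Four observations per group determine a finite mixture with linearly independent components \citep{vs}. \citet{newman} proves the analogous statement for general mixing measures under a completeness condition. His result is the counterpart of the identification step in Theorem~\ref{thm:bayes} for $r=1$ and unknown moments. Our argument, like his, transfers $L^2$ relations from one prior to another, an idea also found in flat extensions of moment problems \citep{curto}.

\section{Identified-Set Minimax Estimation}

\subsection{The Benchmark}

Let $\ell=\lceil\sqrt m\rceil$. The sizes for which many records are available form the set
\[
T_m=\big\{t\in\N^2:\ t_j\ge t\text{ for at least $\ell$ indices }j\le m\big\}.
\]
It contains $(1,1)$, and it contains every size below one of its members.

\begin{definition}
The \emph{identified set} and the \emph{identified Bayes risk} are
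\[
\cE_m(\Pi)=\{\Pi'\in\mathscr P:\ Q^t_{\Pi'}=Q^t_\Pi\text{ for all }t\in T_m\},
\qquad
\ocB_m(\Pi)=\sup_{\Pi'\in\cE_m(\Pi)}\cB_m^*(\Pi').
\]
When all problems have the same size $t$, the identified Bayes risk reduces to
\[
\oB_t(\Pi)=\sup\{B_t(\Pi'):Q^t_{\Pi'}=Q^t_\Pi\}.
\]
\end{definition}

\subsection{The Pilot Stage}

Put $L=3+\lfloor\log m\rfloor$ and $T_m'=T_m\cap\{1,\dots,L\}^2$. For each $t\in T_m'$, take the first $\ell$ problems with $t_j\ge t$, truncate their records to size $t$, and let $\hat Q^t$ be the resulting empirical distribution. The problems used for some $t$ form the \emph{pilot set}, which has at most $L^2\ell=o(m)$ members.

We compare two laws of a record, with characteristic functions $\varphi_Q$ and $\varphi_{Q'}$, by the metric
\begin{equation}\label{eq:rho}
\rho(Q,Q')=\Big(\int|\varphi_Q-\varphi_{Q'}|^2\,d\mathcal N(0,I)\Big)^{1/2}+\big|\E_Q|W_1|^2-\E_{Q'}|W_1|^2\big| .
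\end{equation}
The first term is the Gaussian-kernel maximum mean discrepancy \citep{gretton}. The second stops a candidate prior from hiding variance in remote tails.

\subsection{The Minimax Stage}

A \emph{strategy of level $k$} is a family $\delta=(\delta_t)_{t\in\{1,\dots,k\}^2}$, where $\delta_t$ is a continuous, compactly supported function of a record of size $t$. It is applied to a record of any size $t=(n,N)$ after truncation to $t\wedge k=(n\wedge k,N\wedge k)$. Its risk is
\[
R_t(\delta,\Pi)=\E_\Pi\big(\delta_{t\wedge k}(D^{t\wedge k})-\theta\big)^2 .
\]
Fix once and for all a list $\delta^1,\delta^2,\dots$ that contains, for each $k$, a sup-norm dense subset of the strategies of level $k$. We score a strategy by its worst risk over all priors, discounting the priors that fit the pilot data poorly:
\begin{equation}\label{eq:criterion}
\hat C(\delta)=\sup_{\Pi'\in\mathscr P}\Big\{\frac1m\sum_{j=1}^mR_{t_j}(\delta,\Pi')-L\max_{t\in T_m'}\rho(Q^t_{\Pi'},\hat Q^t)\Big\}.
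\end{equation}

\begin{definition}[\ISM]
Let $\hat\delta$ be the first minimizer of $\hat C$ among $\delta^1,\dots,\delta^L$. The estimator $\ism$ reports $\bar Y_j$ for each pilot problem and applies $\hat\delta$ to the record of every other problem.
\end{definition}

Let $C_m$ be the criterion \eqref{eq:criterion} with $Q^t_\Pi$ in place of $\hat Q^t$. Our first result bounds the cost of using pilot data. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:finite-sample}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:moments} hold, with $q\le4$ without loss of generality. Let $\kappa=1+4(\E_\Pi|W|^q)^{2/q}$. For every $m$,
\[
\cB_m^\Pi(\ism)\le\min_{i\le L}C_m(\delta^i)+\frac{2\kappa L^3}{\ell^{1-2/q}}+\frac{L^2\ell}{m}\,\E_\Pi[Y^2].
\]
\end{proposition}

\section{Asymptotic Optimality}

Our main result applies to both known and unknown moments, and to arbitrary sizes.

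\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:moments},
\begin{equation}\label{eq:main}
\cB_m^\Pi(\ism)\le\ocB_m(\Pi)+o(1)\quad\text{as }m\to\infty .
\end{equation}
Moreover, $\ocB_m(\Pi)\le\frac1m\sum_j\oB_{t_j}(\Pi)+\E_\Pi[Y^2](1+\log m)/\sqrt m$ for every $m$.
\end{theorem}

To compare with \eqref{eq:source}, let $B_t^{\mathrm{aff}}(\Pi)$ be the infimum of the MSE over all rules $c_0+c_1\bar Y+c_2\bar Z+c_3\check Z$ whose coefficients are measurable functions of $S$. With known moments, every rule in \eqref{eq:pasfamily} has this form.

\begin{corollary}\label{cor:pas}
Suppose in addition that the moments are known or that every $n_j\ge2$. Then $\oB_{t_j}\le\min\{B_{t_j}^{\mathrm{aff}},B_{t_j}^{\mathrm{Aur}}\}$ for each $j$, and so
\[
\cB_m^\Pi(\ism)\le\frac1m\sum_{j=1}^m\min\big\{B^{\mathrm{aff}}_{t_j}(\Pi),B^{\mathrm{Aur}}_{t_j}(\Pi)\big\}+o(1).
\]
In particular, with known moments, $\cB_m^\Pi(\ism)\le\inf_{\omega\ge0}\cB_m^\Pi(\bth^{\mathrm{PAS}}_\omega)+o(1)$.
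\end{corollary}

The next result shows that \eqref{eq:main} cannot be strengthened.

\begin{theorem}\label{thm:optimal}
Suppose the sizes range over a fixed finite set, each with a positive limiting frequency. Let $\Pi$ satisfy Assumption~\ref{ass:moments}.
\begin{enumerate}
\item[(a)] There is a prior $\Pi^*$ that gives the data the same law as $\Pi$ for all large $m$, and under which every estimator has MSE at least $\ocB_m(\Pi)-o(1)$.
\item[(b)] Suppose an estimator $\bth$ satisfies \eqref{eq:main} for every prior obeying Assumption~\ref{ass:moments}. Then
\[
\frac1m\sum_{j=1}^m\E_\Pi(\hat\theta_j-\hat\theta_j^{\mathrm{ISM}})^2\to0
\quad\text{and}\quad
\cB_m^\Pi(\bth)-\cB_m^\Pi(\ism)\to0 .
\]
\end{enumerate}
\end{theorem}

By (a), the identified Bayes risk is the smallest attainable benchmark that is determined by the law of the data. Part (b) covers benchmarks of any kind: an estimator that is asymptotically as good as \ISM{} under every prior cannot be asymptotically better under any prior.

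\section{Distance to the Bayes Risk}

In this section $t=(n,N)$ is fixed, and we assume $n\ge2$ when the moments are unknown. Upper bounds on $\oB_t$ carry over to unequal sizes through Theorem~\ref{thm:main}.

\subsection{Identifiable Likelihoods}

Following \citet{teicher}, call a Borel set $\mathcal M\subset\mathcal P_2$ \emph{$r$-identifiable} if distinct probability measures on $\mathcal M$ induce distinct laws of $(W_1,\dots,W_r,S)$. This is the usual condition under which an analyst who knows the likelihood can learn the prior. It says nothing about priors outside $\mathcal M$, all of which compete in the definition of $\oB_t$.

\begin{theorem}\label{thm:bayes}
Suppose $\Pi(\mathcal M)=1$ for some $r$-identifiable $\mathcal M$, with $r\ge1$. Suppose $n\ge2r+1$ if the moments are known, and $n\ge2r+2$ if they are unknown. Then $\oB_t(\Pi)=B_t(\Pi)$. Hence, if every $n_j$ meets this threshold and Assumption~\ref{ass:moments} holds,
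\[
\cB_m^\Pi(\ism)=\cB_m^*(\Pi)+o(1).
\]
For every $r$, and in both cases, the equality $\oB_t=B_t$ can fail with one label fewer.
\end{theorem}

\ISM{} uses neither $\mathcal M$ nor $r$. Two classical examples follow (see Appendix~\ref{app:bayes}).
\begin{itemize}
\item Let $W$ be a problem-specific shift of noise whose law depends only on $S$ and whose characteristic function is nonzero on a dense set. Then $r=1$. In the known-moment setting of \eqref{eq:source}, three labels per problem therefore suffice.
\item An exponential family with sufficient statistic $h$ is $r$-identifiable if $h(W_1)+\dots+h(W_r)$ has a Lebesgue density. For nondegenerate bivariate normal data with all five parameters unknown and varying across problems, $r=3$ and eight labels suffice.
\end{itemize}

\begin{example}[Size of the improvement]\label{ex:gain}
Let the moments be known and $n\ge3$. Let $\theta=\pm a$ with equal probability, and let $Y\sim\mathcal N(\theta,1)$ and $Z\sim\mathcal N(0,1)$ be independent. The posterior mean is $a\tanh(an\bar Y)$. Theorem~\ref{thm:bayes} and integration of the posterior variance give
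\[
\oB_t=B_t=a^2e^{-na^2/2}\,\E\big[\operatorname{sech}(a\sqrt n\,G)\big],\qquad G\sim\mathcal N(0,1).
\]
The benchmark in \eqref{eq:source} is $\inf_{w\in[0,1)}\{w^2/n+(1-w)^2(a^2+1/N)\}\ge a^2/(1+na^2)$. The errors of the $n$ terms in \eqref{eq:aurora} share a sign, so $B_t^{\mathrm{Aur}}\ge B_{(n-1,N)}/n\ge e^{a^2/2}B_t/n$. Both earlier benchmarks exceed ours by a factor that tends to infinity with $a$.
\end{example}

\subsection{Finitely Many Values}

Class labels and star ratings lead to multinomial likelihoods, whose mixtures are not identifiable from any fixed number of observations. The gap is nevertheless exponentially small. The next bound extends the rate of \citet{skibinsky} to every finite alphabet, up to a polynomial factor.

\begin{proposition}\label{prop:finite}
Suppose that, under $\Pi$, $W$ takes values in a set of $K\ge2$ points and $|Y|\le1$. Then
\[
0\le\oB_t(\Pi)-B_t(\Pi)\le4\bigg\{2\binom{2n+K}{K-2}\Big/\binom{2n+2}{n+1}\bigg\}^{1/2}=O_K\big(n^{K/2-3/4}\,2^{-n}\big).
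\]
\end{proposition}

For binary labels and binary predictions with $n=30$, the bound is below $4\times10^{-7}$.

\subsection{Unrestricted Likelihoods}

One might now expect the gap to be small for every prior. In fact it can be as large as the risk of the sample mean. Let $\mathscr P_0$ be the set of priors under which $W$ has moments of all orders and $\sigma^2=\tau^2=1$, $\gamma=0$ almost surely.

\begin{theorem}\label{thm:impossible}
Let all problems have size $t=(n,N)$. For every $m$:
\begin{enumerate}
\item[(a)] $\displaystyle\inf_{\bth}\sup_{\Pi\in\mathscr P_0}\big\{\cB_m^\Pi(\bth)-B_t(\Pi)\big\}=\sup_{\Pi\in\mathscr P_0}\big\{\oB_t(\Pi)-B_t(\Pi)\big\}=\frac1n$.
\item[(b)] Every estimator satisfies $\sup\{\cB_m^\Pi(\bth):\Pi\in\mathscr P_0,\ \oB_t(\Pi)=0\}\ge1/n$.
\end{enumerate}
\end{theorem}

The priors that prove (a) do not depend on $m$. Hence no estimator satisfies \eqref{eq:main} with the Bayes risk on the right-hand side for all priors. This contrasts with the exponentially small regret in the models of \citet{skibinsky} and \citet{liyang}. Part (b) shows that, for any estimator, the $o(1)$ term in \eqref{eq:main} must depend on the prior.

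\section{Conclusion}

In the model of \citet{pas}, the best linear shrinkage rule can be replaced as a benchmark by the identified Bayes risk, and under the conditions of Theorem~\ref{thm:optimal} by nothing smaller. One estimator attains this benchmark, and it reaches the exact Bayes risk for identifiable likelihoods without being told the likelihood. Two questions remain open: how to compute such an estimator efficiently, and which rates of convergence are possible over smoothness classes of priors.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:finite-sample}}

Let $\|\delta\|=\max_t\|\delta_t\|_\infty$. Jensen's inequality and \eqref{eq:rho} give, for any law $Q$ of a record of size $(1,1)$ with $\E_Q|W_1|^2<\infty$,
\begin{equation}\label{eq:coercive}
R_t(\delta,\Pi')\le2\|\delta\|^2+2\E_{\Pi'}|W|^2\le2\|\delta\|^2+2\E_Q|W_1|^2+2\rho(Q^{(1,1)}_{\Pi'},Q).
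\end{equation}
Since $L\ge3$ and $(1,1)\in T_m'$, both $\hat C(\delta)$ and $C_m(\delta)$ are finite. By the triangle inequality, the criterion is $L$-Lipschitz in $(\hat Q^t)_t$ for the metric $\max_t\rho$. It is therefore continuous in the pilot data, so $\hat\delta$ is measurable. It also follows that
\[
|\hat C(\delta)-C_m(\delta)|\le L\Delta,\qquad\Delta=\max_{t\in T_m'}\rho(\hat Q^t,Q^t_\Pi).
\]
Taking $\Pi'=\Pi$ in the definition of $C_m$ gives
\[
\frac1m\sum_jR_{t_j}(\hat\delta,\Pi)\le C_m(\hat\delta)\le\min_{i\le L}C_m(\delta^i)+2L\Delta .
\]
A problem outside the pilot set is independent of $\hat\delta$, so its MSE is $\E R_{t_j}(\hat\delta,\Pi)$. A pilot problem has MSE at most $\E_\Pi[Y^2]$.

It remains to bound $\E\Delta$. The empirical characteristic function has mean squared error at most $1/\ell$ at every point, so the first term of $\rho(\hat Q^t,Q^t_\Pi)$ has mean at most $\ell^{-1/2}$. For independent centered $\xi_i$ and $1\le p\le2$, we have $\E|\sum\xi_i|^p\le2\sum\E|\xi_i|^p$ \citep{vbe}. With $p=q/2$, this bounds the mean of the second term by $4(\E_\Pi|W|^q)^{2/q}\ell^{-(1-2/q)}$. Summing over at most $L^2$ sizes gives $\E\Delta\le\kappa L^2\ell^{-(1-2/q)}$. \qed

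\subsection{Proof of Theorem~\ref{thm:main}}

For $T\subset\N^2$ containing $(1,1)$, let $\cE_T=\{\Pi'\in\mathscr P:Q^t_{\Pi'}=Q^t_\Pi\text{ for all }t\in T\}$. Priors carry the weak topology, which is metrizable.

\begin{lemma}\label{lem:compact}
Suppose $\rho(Q^t_{\Pi_k},Q^t_\Pi)\to0$ for every $t\in T$. Then a subsequence of $(\Pi_k)$ converges to some $\Pi_\infty\in\cE_T$, and along it $R_t(\delta,\Pi_k)\to R_t(\delta,\Pi_\infty)$ for every size $t$ and every strategy $\delta$. In particular, $\cE_T$ is convex and compact, each $R_t(\delta,\cdot)$ is continuous on $\cE_T$, and each $B_t$ is upper semicontinuous on $\cE_T$.
\end{lemma}

\begin{proof}
Convergence in $\rho$ implies weak convergence. Indeed, every subsequence has a further subsequence along which the characteristic functions converge almost everywhere. Fourier inversion and dominated convergence then give convergence of the integrals of Schwartz functions, and the limit is a probability measure.

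The laws of $W_1$ under $\Pi_k$ thus converge weakly, together with their second moments. Hence $|W_1|^2$ is uniformly integrable. In terms of $\chi_a(F)=\int(|w|^2-a)_+\,dF$, this says that $\sup_k\E_{\Pi_k}\chi_a\to0$ as $a\to\infty$. Given $\varepsilon>0$, choose $a_i$ with $\sup_k\E_{\Pi_k}\chi_{a_i}\le\varepsilon4^{-i}$ for $i\ge1$. The set
\[
\mathcal K=\{F:\chi_{a_i}(F)\le2^{-i}\text{ for all }i\ge1\}
\]
is closed and has uniformly integrable second moments, so it is compact in $\mathcal P_2$ \citep[Chapter~6]{villani}. Markov's inequality gives $\Pi_k(\mathcal K)\ge1-\varepsilon$. By Prokhorov's theorem, a subsequence converges to a probability measure $\Pi_\infty$ on $\mathcal P_2$.

The maps $\theta$ and $\Sigma$ are continuous on $\mathcal P_2$, so the law of $(D^t,\theta)$ given $F$ is weakly continuous in $F$. Therefore $(D^t,\theta)$ converges in law along the subsequence, for every $t$. This shows that $Q^t_{\Pi_\infty}=Q^t_\Pi$ for $t\in T$, so $\Pi_\infty\in\cE_T$. By Jensen's inequality $(\theta^2-a)_+\le\chi_a(F)$, so $\theta^2$ is uniformly integrable and the risks converge.

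Applying this to sequences in $\cE_T$ gives compactness and continuity. Convexity is clear. Finally, continuous compactly supported functions are dense in $L^2(Q)$ for every law $Q$. Hence $B_t=\inf_\delta R_t(\delta,\cdot)$ is an infimum of continuous functions.
\end{proof}

By Proposition~\ref{prop:finite-sample}, \eqref{eq:main} follows if
\begin{equation}\label{eq:goal}
\limsup_m\Big\{\min_{i\le L}C_m(\delta^i)-\ocB_m(\Pi)\Big\}\le0 .
\end{equation}

\paragraph{Step 1: A limiting design.}
Pass to a subsequence that attains the limit superior. Refine it so that two further properties hold. First, the empirical distribution $\pi_m$ of $t_1,\dots,t_m$ converges weakly to some $\pi$ on the compact space $(\N\cup\{\infty\})^2$. Second, $\mathbf 1\{t\in T_m\}$ is eventually constant for each $t\in\N^2$. Steps 1--4 take place along this subsequence.

Let $T$ be the set of sizes that eventually belong to $T_m$. Like every subset of $\N^2$, the complement of $T$ has finitely many minimal elements. For large $m$ none of them is in $T_m$, and so no larger size is in $T_m$ either. Thus $T_m\subset T$, and
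\begin{equation}\label{eq:inclusion}
\cE_T\subset\cE_m(\Pi)\quad\text{for all large }m .
\end{equation}
Write $R_\pi(\delta,\Pi')=\int R_t(\delta,\Pi')\,\pi(dt)$. For $\delta$ of level $k$, the integrand depends on $t$ only through $t\wedge k$. It is therefore also defined for infinite sizes, and it is constant on finitely many sets that are both open and closed.

\paragraph{Step 2: The penalty enforces the constraint.}
Fix $\delta$. Let $\Pi_m$ attain the supremum in $C_m(\delta)$ to within $1/m$, and put $\rho_m=\max_{t\in T_m'}\rho(Q^t_{\Pi_m},Q^t_\Pi)$. Since $C_m(\delta)\ge0$, inequality \eqref{eq:coercive} gives
\[
(L-2)\rho_m\le2\|\delta\|^2+2\E_\Pi|W|^2+1,
\]
so $\rho_m\to0$. Every $t\in T$ eventually lies in $T_m'$, so Lemma~\ref{lem:compact} applies to every subsequence of $(\Pi_m)$. Because $C_m(\delta)\le R_{\pi_m}(\delta,\Pi_m)+1/m$, we obtain
\[
\limsup_mC_m(\delta)\le\max_{\Pi'\in\cE_T}R_\pi(\delta,\Pi').
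\]
The right-hand side is sup-norm continuous among strategies of a given level. Since $L\to\infty$ and the list $(\delta^i)$ is dense at each level, for every $k$,
\begin{equation}\label{eq:step2}
\limsup_m\min_{i\le L}C_m(\delta^i)\le\inf_{\delta\text{ of level }k}\ \max_{\Pi'\in\cE_T}R_\pi(\delta,\Pi').
\end{equation}

\paragraph{Step 3: A least favorable prior.}
Strategies of level $k$ form a vector space, on which $R_\pi(\cdot,\Pi')$ is convex and continuous. The function $R_\pi(\delta,\cdot)$ is affine and continuous on the compact convex set $\cE_T$. Under these conditions the infimum and the maximum may be interchanged \citep{sion}. The components $\delta_t$ can then be optimized separately, so the right-hand side of \eqref{eq:step2} equals $\max_{\cE_T}g_k$, where
\[
g_k(\Pi')=\int B_{t\wedge k}(\Pi')\,\pi(dt).
\]
The functions $g_k$ are upper semicontinuous and nonincreasing in $k$. Let $v=\lim_k\max_{\cE_T}g_k$. The left-hand side of \eqref{eq:step2} is at most $v$. The sets $\{\Pi'\in\cE_T:g_k(\Pi')\ge v\}$ are nonempty, compact and nested, so they have a common point $\Pi^*$.

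\paragraph{Step 4: Removing the truncation.}
Let $\varepsilon_k=\sup_{t\in\N^2}\{B_{t\wedge k}(\Pi^*)-B_t(\Pi^*)\}$. We claim that $\varepsilon_k\to0$. Fix $n_0$ and let $k\ge n_0$. For $n\ge n_0$, the difference is at most $\E_\Pi[Y^2]/n_0$. For each of the finitely many $n<n_0$, the sequence $N\mapsto B_{(n,N)}(\Pi^*)$ decreases to a limit, so the difference tends to zero uniformly in $N$. Letting $k\to\infty$ and then $n_0\to\infty$ proves the claim.

By \eqref{eq:inclusion}, for every $k$,
\[
\liminf_m\ocB_m(\Pi)\ge\liminf_m\cB_m^*(\Pi^*)\ge g_k(\Pi^*)-\varepsilon_k\ge v-\varepsilon_k .
\]
Together with Step 3, this proves \eqref{eq:goal}.

\paragraph{Step 5: The bound by single sizes.}
Let $\Pi'\in\cE_m(\Pi)$. If $t_j\in T_m$, then $B_{t_j}(\Pi')\le\oB_{t_j}(\Pi)$. Otherwise we use $B_{t_j}(\Pi')\le\E_\Pi[Y^2]/n_j$. For each $n$, at most $\ell-1<\sqrt m$ problems have both $n_j=n$ and $t_j\notin T_m$, because the smallest of their sizes is dominated by all of them. At most $m$ values of $n$ occur, and their reciprocals sum to at most $1+\log m$. This gives the second assertion. \qed

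\subsection{Proof of Corollary~\ref{cor:pas}}

Suppose a rule has the same MSE under all $\Pi'$ with $Q^t_{\Pi'}=Q^t_\Pi$. That MSE bounds every such $B_t(\Pi')$, and hence it bounds $\oB_t(\Pi)$. We check this property for both kinds of rule.

For $\delta=c_0+c_1\bar Y+c_2\bar Z+c_3\check Z$, expanding around $\bar Y$ gives the covariance identity that underlies the risk estimate of \citet{pas}:
\[
\E[(\delta-\theta)^2\mid F]=\E[(\delta-\bar Y)^2\mid F]+\{(2c_1-1)\sigma^2+2c_2\gamma\}/n .
\]
With known moments, this shows that the conditional MSE given $S$ is determined by $Q^t_\Pi$, and so is its expectation. With unknown moments, the coefficients are constants, and we use $2\E\sigma^2=\E(Y_1-Y_2)^2$ and $2\E\gamma=\E[(Y_1-Y_2)(Z_1-Z_2)]$.

Now let $\delta=n^{-1}\sum_i\mu(D^t_{-i})$ be the rule \eqref{eq:aurora}, computed under $\Pi$. Under any $\Pi'$ as above,
\[
\E_{\Pi'}(\delta-\theta)^2=\E_{\Pi'}\delta^2-\frac2n\sum_{i=1}^n\E_{\Pi'}[Y_i\,\mu(D^t_{-i})]+\E_{\Pi'}\theta^2 .
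\]
The last term is also determined by $Q^t_\Pi$, because
\begin{equation}\label{eq:theta2}
\E_{\Pi'}\theta^2=\E_{\Pi'}[Y_1^2-\sigma^2],\qquad\text{and}\qquad\E_{\Pi'}\theta^2=\E_{\Pi'}[Y_1Y_2]\ \text{ if }n\ge2 .
\end{equation}
Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

For large $m$, $T_m$ is the fixed set $T$ of sizes dominated by one of the occurring sizes. All priors in $\cE_T$ then give the data the same law. They all satisfy Assumption~\ref{ass:moments} and have the same identified Bayes risk. Let $\pi_t$ be the limiting frequencies. By Lemma~\ref{lem:compact}, $\sum_t\pi_tB_t$ has a maximizer $\Pi^*$ on $\cE_T$. Since $B_t\le\E_\Pi[Y^2]$ on $\cE_T$, we have $\cB_m^*\to\sum_t\pi_tB_t$ uniformly there. Hence $\cB_m^*(\Pi^*)=\ocB_m(\Pi)-o(1)$, which is (a).

Let $\mu_j^*$ be the posterior mean of $\theta_j$ under $\Pi^*$. For every estimator,
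\[
\cB_m^{\Pi^*}(\bth)=\cB_m^*(\Pi^*)+\frac1m\sum_j\E_{\Pi^*}(\hat\theta_j-\mu_j^*)^2 .
\]
If $\bth$ satisfies \eqref{eq:main} at $\Pi^*$, the last term tends to zero. That term depends only on the law of the data, so it also tends to zero under $\Pi$. The same is true of $\ism$. The triangle inequality in $L^2$ and the boundedness of $\cB_m^\Pi(\ism)$ give both claims in (b). \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Fix $\Pi'$ with $Q^t_{\Pi'}=Q^t_\Pi$. Let $\mathcal V$ be the space of functions $a(F)=\E[g(W_1,\dots,W_r,S)\mid F]$ on $\mathcal P_2$, with $g$ bounded and measurable.

\paragraph{Step 1: $\mathcal V$ is dense in $L^2(\Pi)$.}
Suppose $\psi\in L^2(\Pi)$ is orthogonal to $\mathcal V$. The finite measures $\psi^+\Pi$ and $\psi^-\Pi$ on $\mathcal M$ then have equal mass and induce the same measure for $(W_1,\dots,W_r,S)$. By identifiability they are equal. They are also mutually singular, so $\psi=0$.

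\paragraph{Step 2: Approximation errors are identified.}
Let $a,b\in\mathcal V$ arise from functions $g,h$. Write $g,h$ also for their values at $(W_1,\dots,W_r,S)$, and $g',h'$ for their values at $(W_{r+1},\dots,W_{2r},S)$. Put $V=Y_{2r+1}^2-\sigma^2$ with known moments and $V=Y_{2r+1}Y_{2r+2}$ with unknown moments. Then $V$ is a function of the record, and $\E[V\mid F]=\theta^2$. Conditional independence gives
\[
\E_{\Pi'}(\theta a-b)^2=\E_{\Pi'}\big[Vgg'-2Y_{2r+1}\,gh'+hh'\big]=\E_\Pi(\theta a-b)^2 .
\]

\paragraph{Step 3: The posterior mean is identified.}
Fix $a$, arising from $g$. By Step 1, there are $b_k\in\mathcal V$, arising from functions $h_k$, with $b_k\to\theta a$ in $L^2(\Pi)$. By Step 2, the same convergence holds in $L^2(\Pi')$. Let $e$ be a bounded measurable function of $(W_{r+1},\dots,W_n,\tilde Z_1,\dots,\tilde Z_N)$, and let $c=\E[e\mid F]$. Then
\[
\E_{\Pi'}[\theta ge]=\E_{\Pi'}[\theta ac]=\lim_k\E_{\Pi'}[b_kc]=\lim_k\E_{\Pi'}[h_ke].
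\]
The same chain holds under $\Pi$, with the same right-hand side. Taking $g$ and $e$ to be indicators, we see that the finite signed measures $A\mapsto\E[\theta\mathbf 1\{D^t\in A\}]$ under $\Pi$ and $\Pi'$ agree on rectangles, and hence everywhere. The two priors thus have the same posterior mean $\mu$. Since $B_t=\E\theta^2-\E\mu^2$, \eqref{eq:theta2} gives $B_t(\Pi')=B_t(\Pi)$. The statement about \ISM{} follows from Theorem~\ref{thm:main}.

\medskip
In the next two steps, $Z$ is a uniform random sign independent of $Y$.

\paragraph{Step 4: Failure at $n=2r$ with known moments.}
For $|\theta|<1/2$, let $Y=\pm1$ with probabilities $(\frac12+\theta^2\pm\theta)/2$, and let $Y=0$ otherwise. Then $Y$ has mean $\theta$ and variance $1/2$, so $S$ is constant. Take equally spaced points $x_0<\dots<x_{4r+1}$ in $(-\frac12,\frac12)$. Let $\Pi_0$ give mass $2^{-4r}\binom{4r+1}{i}$ to $\theta=x_i$ for even $i$, and let $\Pi_1$ do the same for odd $i$.

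Each prior has $2r+1$ atoms, and $r$ labels provide unbiased estimates of $1,\theta,\dots,\theta^{2r}$. By the Vandermonde determinant, the support of each prior is $r$-identifiable. The difference $\Pi_0-\Pi_1$ is a multiple of a finite difference of order $4r+1$. The two priors therefore share the moments of $\theta$ up to order $4r$ and differ at order $4r+1$.

The probability of any record is a polynomial in $\theta$ of degree at most $4r$, so $Q^t_{\Pi_0}=Q^t_{\Pi_1}$. On the other hand, $\E[\theta\prod_{i=1}^{2r}(Y_i^2-\frac12)]=\E\theta^{4r+1}$, so the posterior means $\mu_0$ and $\mu_1$ differ. The prior $(\Pi_0+\Pi_1)/2$ gives the record the same law and has Bayes risk
\[
\tfrac12\{B_t(\Pi_0)+B_t(\Pi_1)\}+\tfrac14\E(\mu_0-\mu_1)^2 .
\]
Hence $\oB_t>B_t$ at $\Pi_0$ or at $\Pi_1$.

\paragraph{Step 5: Failure at $n=2r+1$ with unknown moments.}
Let $Y$ be Bernoulli with mean $\theta$. For a prior on $(0,1)$, set $u_i=\E[\theta^i(1-\theta)^{n-i}]$ and $a_i=\E[\theta^{i+1}(1-\theta)^{n-i}]$. The posterior mean after $i$ successes is $a_i/u_i$, and $B_t=\E\theta^2-\sum_i\binom ni a_i^2/u_i$. Define
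\[
\Lambda=\sum_{i=0}^n(-1)^{n-i}\binom ni\frac{a_i}{u_i}.
\]
Consider the prior on $\{\varepsilon,1-\varepsilon\}$ with odds $\beta^{3-n}$ in favor of $1-\varepsilon$, where $\beta=(1-\varepsilon)/\varepsilon$. The posterior odds are $\beta^{2i-2n+3}$. As $\varepsilon\to0$, we get $a_i/u_i\to\mathbf 1\{i\ge n-1\}$ and $\Lambda\to1-n<0$. Adding $r-1$ atoms of small mass gives a prior $\Pi$ with $\Lambda<0$ and $r+1$ atoms $x_1,\dots,x_{r+1}$. Its support is $r$-identifiable, again by the Vandermonde determinant.

The map from the $2r+2$ weights and locations to the moments of orders $0,\dots,n$ has a nonsingular Jacobian, which is a confluent Vandermonde matrix with rescaled columns. We may therefore add a new atom of arbitrarily small mass and adjust the old atoms so that these moments are unchanged. The resulting prior $\Pi'$ has $Q^t_{\Pi'}=Q^t_\Pi$. Its moment of order $n+1$ exceeds that of $\Pi$ by $d=\E_{\Pi'}\prod_k(\theta-x_k)^2$, which is positive and arbitrarily small. Each $a_i$ changes by $(-1)^{n-i}d$, so $B_t(\Pi')-B_t(\Pi)=-2d\Lambda+O(d^2)>0$. \qed

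\paragraph{The two examples.}
In the shift model, condition on $S$ and divide characteristic functions. This determines the characteristic function of the shift on a dense set, and hence everywhere. For an exponential family with densities $e^{\langle\beta,h\rangle-A(\beta)}$, suppose two mixing laws $G,G'$ induce the same law of $(W_1,\dots,W_r)$. The Laplace transforms of $e^{-rA}G$ and $e^{-rA}G'$ are then finite and equal on a set of positive Lebesgue measure. They are analytic in the interior of the convex set where both are finite, so they agree throughout that interior. Hence $G=G'$.

\subsection{Proof of Proposition~\ref{prop:finite}}

Put $s=n+1$ and $\varepsilon^2=2\binom{2s+K-2}{K-2}/\binom{2s}{s}$.

\begin{lemma}\label{lem:poly}
Let $G(p)=\sum_{|\alpha|=s}c_\alpha\binom s\alpha p^\alpha$ be a form in $K$ variables with $|c_\alpha|\le1$. There is a form $J$ of degree $s-1$, depending linearly on $G$, such that $|G-J|\le\varepsilon$ on the probability simplex.
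\end{lemma}

\begin{proof}
We use the following facts \citep[Chapter~5]{axler}. Write $(a)_k=a(a+1)\cdots(a+k-1)$, and give polynomials on $\R^K$ the norm $\|\sum b_\alpha x^\alpha\|_*^2=\sum\alpha!\,b_\alpha^2$. A form $P$ of degree $2s$ decomposes uniquely as $P=H+|x|^2P_1$, with $H$ a harmonic form. The two summands are orthogonal for this norm, since multiplication by $|x|^2$ is adjoint to the Laplacian. For the uniform probability measure on the unit sphere,
\[
\int H^2=\frac{\|H\|_*^2}{4^s(K/2)_{2s}},\qquad\sup_{|x|=1}H^2\le d_s\int H^2,
\]
where $d_s\le2\binom{2s+K-2}{K-2}$ is the dimension of the space of harmonic forms of degree $2s$.

Take $P(x)=G(x_1^2,\dots,x_K^2)$. By uniqueness, $P_1$ is even in each variable, so $P_1(x)=J(x_1^2,\dots,x_K^2)$ for a form $J$ of degree $s-1$. The generating function $(1-4u)^{-K/2}$ gives
\[
\|H\|_*^2\le\|P\|_*^2\le(s!)^2\sum_{|\alpha|=s}\prod_{i=1}^K\binom{2\alpha_i}{\alpha_i}=s!\,4^s(K/2)_s .
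\]
Hence $\int H^2\le s!/(K/2+s)_s\le\binom{2s}{s}^{-1}$, and $|H|\le\varepsilon$ on the sphere. Substituting $p_i=x_i^2$ proves the lemma.
\end{proof}

Let $\mu$ be a version of the posterior mean under $\Pi$ with $|\mu|\le1$. Let $Q^t_{\Pi'}=Q^t_\Pi$. Under $\Pi'$, the law $F$ is almost surely a probability vector $p$ on the same $K$ points. Write $z=(\tilde Z_1,\dots,\tilde Z_N,S)$. Then
\[
\E[\theta\mu(D^t)\mid F,z]=\sum_{w_1,\dots,w_{n+1}}y_{n+1}\,\mu(w_1,\dots,w_n,z)\prod_{i=1}^{n+1}p_{w_i},
\]
where $y_{n+1}$ is the label in $w_{n+1}$. For each $z$, this form satisfies the hypothesis of Lemma~\ref{lem:poly}. A form of degree $n$ in $p$ is the expectation of a function of $n$ observations. The lemma therefore yields a bounded measurable statistic $u(D^t)$, not depending on $\Pi'$, with $|\E_{\Pi'}[\theta\mu]-\E_{\Pi'}u|\le\varepsilon$. Applying this to both priors and using \eqref{eq:theta2},
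\[
B_t(\Pi')\le\E_{\Pi'}(\mu-\theta)^2=B_t(\Pi)-2\big(\E_{\Pi'}[\theta\mu]-\E_\Pi[\theta\mu]\big)\le B_t(\Pi)+4\varepsilon .
\]
Stirling's formula gives the stated order. \qed

\subsection{Proof of Theorem~\ref{thm:impossible}}

The sample mean has MSE $1/n$ on $\mathscr P_0$. Together with Corollary~\ref{cor:pas}, this gives both upper bounds in (a). For the lower bounds, we hide a list of candidate means in the digits of the labels, so that it can be read only from $n$ labels together. The device is additive secret sharing, carried out separately for each coalition as in \citet{benaloh}. Fix $\varepsilon\in(0,1)$.

\paragraph{Step 1: A base model.}
Let $\vartheta$ be uniform on $\Theta=\{1,\dots,\lceil cs\rceil\}$, for constants $c,s>0$. Let $U_i=\vartheta+e_i$, where $e_i$ is the integer nearest to $sG_i$ and the $G_i$ are iid standard normal, independent of $\vartheta$. Put $v=\mathrm{Var}[e_1]$ and $b=\E\,\mathrm{Var}[\vartheta\mid U_1,\dots,U_n]$.

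Each $U_i$ is a function of $\vartheta+sG_i$. Hence $b/s^2$ is at least the Bayes risk for estimating $\vartheta/s$ under $\mathcal N(0,1/n)$ noise. As $s\to\infty$, Fatou's lemma bounds the limit inferior of that risk from below by the Bayes risk of the uniform prior on $[0,c]$. The latter tends to $1/n$ as $c\to\infty$, because the posterior is a normal law truncated to $[0,c]$. Also $v/s^2\to1$. We may therefore fix $c$ and $s$ such that
\begin{equation}\label{eq:base}
b\ge(1-\varepsilon)(v+1)/n .
\end{equation}

\paragraph{Step 2: The priors.}
Fix integers $J\ge2$ and $M\ge n$. Identify $\Theta$ with a cyclic group, so that $\Theta^J$ is a finite abelian group. A \emph{site} is a pair $x=(a,u)\in\{1,\dots,M\}\times\mathbb Z$. A \emph{coalition} is a set $A$ of $n$ sites with distinct first coordinates. Let $\nu_A$ be the posterior law of $\vartheta$ in the base model when $U_1,\dots,U_n$ equal the second coordinates of the sites in $A$.

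For $i\le J$, the prior $\Pi_i$ generates $F$ as follows. Draw $\vartheta$. Then do the following independently for each of the countably many coalitions $A$.
\begin{itemize}
\item Form a \emph{secret} $\xi_A\in\Theta^J$ whose $i$th coordinate is $\vartheta$ and whose other coordinates are iid from $\nu_A$.
\item Draw \emph{shares} $(\eta_{x,A})_{x\in A}$ in $\Theta^J$, uniformly subject to $\sum_{x\in A}\eta_{x,A}=\xi_A$.
\end{itemize}
The \emph{card} of a site $x$ is $(x,(\eta_{x,A})_{A\ni x})$. Encode it as a number $\beta_x\in[1,2]$ by a fixed Borel injection.

Given all of this, $F$ is the law of the following pair. Draw $a$ uniformly, draw $U=\vartheta+e$ as in the base model, and put $x=(a,U)$. Draw $\zeta$ from the law on $\{\beta_x,-1/\beta_x\}$ with mean zero, which has variance one. Set $Y=U+\zeta/5$, and let $Z$ be an independent uniform sign. Then $\theta(F)=\vartheta$, $\sigma^2=v+1/25$, $\tau^2=1$ and $\gamma=0$. Since $|\zeta/5|<1/2$, the value of $Y$ determines $U$ and $\zeta$, and hence the card of $x$.

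\paragraph{Step 3: The priors are indistinguishable.}
It suffices to show that the law of the $n$ sampled cards does not depend on $i$. The law of the sampled sites does not. Condition on these sites, and let $E$ be the event that their first coordinates are distinct. Any proper subset of a coalition's shares is uniformly distributed and independent of its secret.

Outside $E$, the sampled sites contain no coalition, so the distinct visible shares are iid uniform. On $E$, the sampled sites form one coalition $A$. The visible shares are then uniform subject only to the constraint $\sum_{x\in A}\eta_{x,A}=\xi_A$. Given the sites, $\vartheta$ has law $\nu_A$. Thus $\xi_A$ has law $\nu_A^{\otimes J}$, whichever coordinate holds $\vartheta$. Hence $Q^t_{\Pi_1}=\dots=Q^t_{\Pi_J}$.

\paragraph{Step 4: Proof of (a).}
On $E$, the secret $\xi_A=(\xi_1,\dots,\xi_J)$ is a function of the record, and $\theta=\xi_i$ under $\Pi_i$. Therefore
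\[
B_t(\Pi_i)\le|\Theta|^2\,\mathbb P(E^c)\le|\Theta|^2n^2/M .
\]
Now take any estimator and any problem $j$, and let $E$ and $\xi$ refer to that problem. Let $\bar\xi$ be the ordinary average of the coordinates of $\xi$. Under the common law of the data,
\[
\frac1J\sum_{i=1}^J\E_{\Pi_i}(\hat\theta_j-\theta_j)^2
\ge\E\Big[\frac{\mathbf 1_E}J\sum_{i=1}^J(\hat\theta_j-\xi_i)^2\Big]
\ge\E\Big[\frac{\mathbf 1_E}J\sum_{i=1}^J(\bar\xi-\xi_i)^2\Big]
=\mathbb P(E)\Big(1-\frac1J\Big)b .
\]
The last step uses that $E$ is independent of $(U_1,\dots,U_n)$. So every estimator has MSE at least $\mathbb P(E)(1-1/J)b$ under some $\Pi_i$. The same display bounds the Bayes risk of $J^{-1}\sum_i\Pi_i$ from below, and hence it bounds every $\oB_t(\Pi_i)$ from below.

Divide $Y$ by $(v+1/25)^{1/2}$, so that the priors lie in $\mathscr P_0$. Let $J,M\to\infty$, apply \eqref{eq:base}, and let $\varepsilon\to0$. This proves (a).

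\paragraph{Step 5: Proof of (b).}
Fix distinct $z_1,\dots,z_M\in(0,1)$. For $g\in\Theta^M$, let the prior $\Pi_g$ draw one index $a\le M$ uniformly for each problem. Given $a$, let $Z=z_a\pm1$ with equal probability and, independently, $Y=(g_a+e)/\sqrt v$. Then $\Pi_g\in\mathscr P_0$. An unlabeled prediction reveals $a$, so $B_t^{\mathrm{Aur}}(\Pi_g)=0$, and Corollary~\ref{cor:pas} gives $\oB_t(\Pi_g)=0$.

Now draw $g$ uniformly from $\Theta^M$. With probability $(1-1/M)^{m-1}$, no other problem shares the index of problem $j$. On that event, the posterior law of $\sqrt v\,\theta_j$ given all the data is the posterior of the base model. The MSE of any estimator, averaged over $g$, is therefore at least $(1-1/M)^{m-1}b/v$. Let $M\to\infty$, apply \eqref{eq:base}, and let $\varepsilon\to0$. \qed

\end{document}
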